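# Greedy Querying on Huffman-Complete Decision Sets: An Asymptotic Worst-Case Loss of Two to Three Percent

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy Binary Separation Coding (GBSC) identifies an unknown symbol by always asking the most balanced question available. Zhang, Sun and Chen proved that it is at least as good as Shannon coding when every question is allowed. We ask what remains of this guarantee under a constraint that costs nothing, meaning that the allowed questions still attain the Huffman optimum for every distribution. We call such decision sets Huffman-complete. We prove that on all of them the expected length of GBSC is at most $1.03H+O(1)$, where $H$ is the entropy, and that on some of them it exceeds $1.021H$ with $H$ arbitrarily large. For long blocks from a fixed memoryless source there is a dichotomy. If all ratios of letter probabilities are powers of two, GBSC keeps the Shannon guarantee on every Huffman-complete set. Otherwise some Huffman-complete set makes it lose more than $1.5\%$, and no fixed amount of lookahead removes the linear worst-case loss. Rounding the probabilities down to powers of two before running GBSC restores the guarantee.

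## 1 Introduction

We begin with a variant of the wine puzzle that motivates [1].

**Example 1 (One mixture).** Exactly one of four bottles is bad, with probabilities $(0.4,0.3,0.25,0.05)$. We may taste any single bottle, but the only mixture on offer is that of bottles 1 and 2. Does the restriction do any harm?

It does not harm an optimal taster, whatever the probabilities are. A Huffman tree with at most four leaves either separates the bottles one at a time or has four leaves at depth 2. Single bottles suffice in the first case, and in the second we start with the mixture.

A greedy taster is affected. The most balanced first test is bottle 1, and the next test separates bottle 2. Bottle 3 thus takes three tastings, although its Shannon length is $\lceil-\log_2 0.25\rceil=2$. Zhang, Sun and Chen [1] proved that their greedy code, GBSC, never exceeds the Shannon length when all questions are allowed. They deduced that it approaches the entropy rate when applied to long blocks.

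Example 1 loses one question on one symbol. Can such losses accumulate, or does GBSC stay within a bounded number of questions of the entropy whenever the constraint is harmless to Huffman coding?

In this paper we show that they can accumulate, but only slowly. Over all such constraints, the worst ratio of the expected length of GBSC to the entropy lies between $1.021$ and $1.03$ as the entropy grows (Theorems 2 and 3). We also determine which memoryless sources are affected. Blocks of tosses of a $(1/3,2/3)$ coin lose less than one question in total under every such constraint. Long blocks from a $(0.4,0.6)$ coin, or a $(0.499,0.501)$ coin, can lose more than $2.1\%$.

## 2 Models

### 2.1 Querying Model

We use the model of [1]. A random symbol has a positive distribution $p$ on a finite alphabet $\mathcal X$. A *decision set* $\mathscr A\subseteq 2^{\mathcal X}$ lists the sets about which we may ask. A decision tree is *feasible* if it uses only these questions. We identify a node with its *candidates*, the symbols consistent with the answers so far. Logarithms have base 2, $H(p)$ is the entropy, $h$ is the binary entropy function, and $y_+=\max(y,0)$.

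**Definition 1.** At a node $S$ with $|S|\ge2$, *GBSC* asks a question $A\in\mathscr A$ that minimizes $|p(S\cap A)-p(S\setminus A)|$. Its expected number of questions is $L_g$.

**Definition 2.** At a node $S$ with $|S|\ge 2$, *$k$-step GBSC* considers the feasible partial trees of depth at most $k$ in which every question separates some candidates. It chooses one that maximizes the entropy of the answers, given $S$, and asks its first question.

Thus 1-step GBSC is GBSC. All our results hold for every way of breaking ties.

The greedy rule is also known as the splitting algorithm [2] or generalized binary search [3]. On arbitrary decision sets its approximation ratio is unbounded, and Li, Liang and Mussmann [4] determine its order for uniform distributions. Nowak [3] and Mussmann and Liang [5] give conditions under which it asks $O(\log|\mathcal X|)$ questions, by showing that every node has a reasonably balanced split. Li and Fan [6] extend GBSC to questions with more than two answers.

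### 2.2 Huffman-Complete Decision Sets

**Definition 3.** A decision set is *Huffman-complete* if, for every distribution on $\mathcal X$ (zeros allowed), some feasible tree identifies the symbol with the expected length of a Huffman code.

These are the *optimal sets of questions* of Dagan, Filmus, Gabizon and Moran [7]. The decision-complete sets of [1], which offer every partition, are examples, and they have at least $2^{n-1}-1$ members on $n$ symbols. Huffman-completeness needs only $1.25^{n+o(n)}$ questions [7], although exponentially many are necessary [7, 8]. To our knowledge, the greedy rule has not been analyzed on this class.

A distribution is *dyadic* if all its values lie in $\{0,\frac12,\frac14,\dots\}$. We quote two facts.

**Proposition 1** ([7], Lemmas 5.1.3 and 2.1).

1. $\mathscr A$ is Huffman-complete if and only if, for every dyadic $q$, some $A\in\mathscr A$ has $q(A)=\frac12$.
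2. If $q$ is dyadic and $q(B)\ge\frac12$, then some $A\subseteq B$ has $q(A)=\frac12$.

**Proposition 2.** Let $\mathscr A$ be Huffman-complete, let $|S|\ge2$, and let integers $\ell(x)$ satisfy $\sum_{x\in S}2^{-\ell(x)}\le1$. Then there are integers $1\le\ell'(x)\le\ell(x)$ and a set $A\in\mathscr A$ with
$$\sum_{x\in S\cap A}2^{-\ell'(x)}=\sum_{x\in S\setminus A}2^{-\ell'(x)}=\tfrac12 .$$

*Proof.* The Kraft sum $\sum 2^{-\ell(x)}$ is a multiple of $2^{-\max\ell}$. If it is below 1, reducing a largest length by one therefore keeps it at most 1. Since $|S|\ge2$, all lengths remain positive, so repeating this step ends with sum 1. Apply Proposition 1(1) to the resulting dyadic distribution. ∎

### 2.3 Memoryless Sources

A *source* is a positive distribution $P$ on a finite set $\Sigma$ of at least two letters. Its blocks of length $m$ have the product distribution $P^m$ on $\Sigma^m$.

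**Definition 4.** The *period* of $P$ is the least integer $N\ge1$ such that $N\log(P(s)/P(s'))\in\mathbb Z$ for all letters $s,s'$. If there is no such integer, $N=\infty$.

Coins with odds $2:1$, $\sqrt2:1$ and $3:2$ have periods $1$, $2$ and $\infty$. The same arithmetic governs the bounded redundancy of Huffman block codes, as Szpankowski [9] showed. Our use of equidistribution modulo 1 follows that line of work.

## 3 Powers of Two: the Safe Case

The proof in [1] improves a partition by moving a subtree to the other side. Under a constraint, the new partition may be forbidden. For weights that are powers of two, Proposition 2 replaces this step.

**Theorem 1.** Let $\mathscr A$ be Huffman-complete. If GBSC is run with the weights $v(x)=2^{-\lceil-\log p(x)\rceil}$ in place of $p$, then each $x$ is identified within $\lceil-\log p(x)\rceil$ questions.

*Proof.* We show by induction that a node $S$ at depth $d$ has $v(S)\le2^{-d}$. The theorem follows by taking $S$ to be a leaf.

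**Basic step.** Since $v\le p$, the root has weight at most 1.

**Inductive step.** Apply Proposition 2 to $\ell(x)=-\log(2^dv(x))$. Both sides of the resulting question have weight at most $2^{-d-1}$. GBSC minimizes the weight of the heavier side, so the same holds for its question. ∎

**Corollary 1.** Suppose all ratios $p(x)/p(y)$ are integer powers of two. Then GBSC itself has $L_g<H(p)+1$ on every Huffman-complete set. In particular, $L_g<mH(P)+1$ for blocks from a source of period 1.

*Proof.* In this case $v$ is proportional to $p$. ∎

## 4 Decision Sets That Mislead GBSC

### 4.1 Intuition

To be Huffman-complete, a decision set must bisect every dyadic distribution $q$. It need not bisect $p$. If the values $\log p(x)$ are spread out modulo 1, then $q/p$ cannot be nearly constant. The symbols on which this ratio is largest carry half of $q$ but noticeably less than half of $p$.

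We can therefore obtain Huffman-completeness from questions that all look unbalanced under $p$. We then add a tree of questions that are slightly better balanced. GBSC follows this tree and loses a little at every level.

### 4.2 Definition

For $y>0$ let $\Delta(y)=\min_{j\in\mathbb Z}|2^jy-1|$, and put $f(u)=\Delta(2^u)$. This function has period 1. It equals $2^u-1$ on $[0,\log\frac43]$ and $1-2^{u-1}$ on $[\log\frac43,1]$, so it is 1-Lipschitz.

**Definition 5.** The *spread* of a nonempty set $B\subseteq\mathcal X$ is
$$\sigma(B)=\min_{y\in B}\sum_{x\in B}\frac{p(x)}{p(B)}\,\Delta\!\left(\frac{p(y)}{p(x)}\right).$$

The limiting spreads that we need are
$$\sigma_N=\frac1N\sum_{j=0}^{N-1}f(j/N),\qquad \sigma_\infty=\int_0^1f(u)\,du=\frac1{\ln2}\int_{2/3}^{4/3}\frac{|t-1|}{t}\,dt=\log\frac98 .$$
Let $\beta_N=(1-\sigma_N)/2$. In particular, $\beta_\infty=\log\frac43=0.4150\ldots$

### 4.3 Analysis

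**Theorem 2.** Fix a source $P$ of period $2\le N\le\infty$, an integer $k\ge1$, and a constant
$$c<\left(1-\frac{1-h(\beta_N)}{k}\right)^{-1}.$$
For every sufficiently large $m$ there is a Huffman-complete decision set on $\Sigma^m$ on which $k$-step GBSC for $P^m$ has expected length at least $c\,mH(P)$.

**Corollary 2.** For GBSC one may take $c=1.015$ for every source of period $N\ge2$, and $c=1.021$ if $N=\infty$. Both lower bounds can be made strict. For every fixed $k$ and every $N\geq2$, one may take some $c>1$.

We first estimate the constants and make the intuition precise.

**Proposition 3.** For $2\le N\le\infty$ we have $0.146<\sigma_N<0.2$. In particular, $\beta_N>0.4$.

*Proof.* Directly, $\sigma_2=(1-2^{-1/2})/2=0.1464\ldots$ and $\sigma_\infty=0.1699\ldots$ The error formula for the trapezoid rule expresses $\sigma_N-\sigma_\infty$ as the integral, against $df'$, of a kernel with values in $[0,1/(8N^2)]$. Over one period the total rise and total fall of $f'$ both equal $\frac73\ln2$. Hence
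$$|\sigma_N-\sigma_\infty|\le\frac{7\ln2}{24N^2}<0.023\qquad(N\ge3).\qquad∎$$

Corollary 2 follows from Theorem 2, Proposition 3 and the first term of the series
$$r(z):=1-h\!\left(\frac{1-z}2\right)=\frac1{\ln2}\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)}.\tag{1}$$
Indeed, $r(0.146)>0.0153$ and $r(\sigma_\infty)>0.0208$.

**Proposition 4.** Let $0<b<1$, and suppose that
$$(2b-1+\sigma(B))\,p(B)\ge2\max_{x\in B}p(x).$$
Then for every dyadic $q$ on $\mathcal X$ there is $A\subseteq B$ with $p(A)\le b\,p(B)$ and $q(A)\ge q(B)/2$.

*Proof.* List $B$ in nonincreasing order of $q(x)/p(x)$. Let $A$ be the longest prefix with $p(A)\le b\,p(B)$, and let $y$ be the next symbol. If $q(y)=0$, then $q(A)=q(B)$ and we are done.

Otherwise put $t=q(y)/p(y)$ and $\Delta_x=\Delta(p(y)/p(x))$. The number $q(x)/(tp(x))$ is either zero or a power of two times $p(y)/p(x)$, so its distance from 1 is at least $\Delta_x$. By the ordering, it is at least $1+\Delta_x$ on $A$ and at most $1-\Delta_x$ on $B\setminus A$. Using $p(A)>b\,p(B)-p(y)$, we obtain
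$$
\begin{aligned}
\frac{q(A)-q(B\setminus A)}t&\ge2p(A)-p(B)+\sum_{x\in B}p(x)\Delta_x\\
&\ge(2b-1+\sigma(B))\,p(B)-2p(y)\ \ge\ 0.\qquad∎
\end{aligned}
$$

*Proof of Theorem 2.* Write $p=P^m$ and $H=H(P)$. Choose $\beta_N<b<a<\frac12$ and $0<\varepsilon<H/2$ with
$$k(1-h(a))<1-h(b),\qquad \frac{H-2\varepsilon}{h(a)}>cH.\tag{2}$$
To do so, take $b$ close to $\beta_N$, take $1-h(a)$ just below $(1-h(b))/k$, and take $\varepsilon$ small. These parameters stay fixed as $m\to\infty$.

**Step 1: classes of words.** Fix a letter $s_0$, and let $\theta(x)$ be the fractional part of $\log(p(x)/P(s_0)^m)$. The $j$th Fourier coefficient of its distribution is
$$\Big(\sum_sP(s)\,e^{2\pi ij\log(P(s)/P(s_0))}\Big)^m .$$
This equals 1 if $j=0$, or if $N$ is finite and divides $j$. Otherwise it tends to 0. So $\theta$ becomes uniform on $\{0,1/N,\dots,(N-1)/N\}$ for finite $N$, and on $[0,1)$ for $N=\infty$.

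For finite $N$ put $M=N$ and $\sigma^*=\sigma_N$. For $N=\infty$ put $\sigma^*=\sigma_M-1/M$, with $M$ fixed and large. In both cases we can ensure $\sigma^*>1-2b$. The classes
$$C_j=\{x:\ j/M\le\theta(x)<(j+1)/M\},\qquad 0\le j<M,$$
have probabilities $1/M+o(1)$. Now $\Delta(p(y)/p(x))=f(\theta(y)-\theta(x))$, and $f$ is 1-Lipschitz. Hence a set $B$ in which each class has relative probability $1/M+o(1)$ satisfies $\sigma(B)\ge\sigma^*-o(1)$.

**Step 2: the misleading tree.** Let $Z=\{x:p(x)>2^{-m(H-\varepsilon)}\}$. By Chebyshev's inequality, $p(Z)=O(1/m)$.

We give each word a position in $[0,1)$, as in arithmetic coding. Order each $C_j\setminus Z$ arbitrarily. The position of one of its words is the total probability of the earlier ones, divided by $p(C_j\setminus Z)$. All words of $Z$ get position 0. For an interval $I$, let $S_I$ be the set of words with position in $I$.

Starting from $[0,1)$, split each half-open interval into a left and a right part in the proportion $a:(1-a)$. Stop at $I$ as soon as
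$$|I|\le2^{-m(H-2\varepsilon)},\qquad\text{or}\qquad 0\in I\ \text{ and }\ |I|\le m^{-1/2}.$$
Call the intervals that were split *active*, and those at which we stopped *terminal*. Then split every terminal interval for $k$ more levels. The sets $S_I$ belonging to the final intervals are the *cells*. They partition $\Sigma^m$.

Every interval produced has $|I|\ge a^{k+1}2^{-m(H-2\varepsilon)}$, and those containing 0 have $|I|\ge a^{k+1}m^{-1/2}$. The probability of $S_I\cap(C_j\setminus Z)$ differs from $|I|\,p(C_j\setminus Z)$ by at most $2^{-m(H-\varepsilon)}$. Moreover, $Z$ meets $S_I$ only when $0\in I$. Therefore, uniformly over all these intervals,
$$p(S_I\cap C_j)=\Big(\frac1M+o(1)\Big)|I|,\qquad\max_{x\in S_I}p(x)=o(|I|).\tag{3}$$

**Step 3: the decision set.** Call $A$ *sparse* if $p(A\cap B)\le b\,p(B)$ for every cell $B$. Let $\mathscr A$ consist of all sparse sets and all the sets $S_I$ from Step 2.

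By (3) and Step 1, Proposition 4 applies to every cell when $m$ is large. Given a dyadic $q$, the union of the subsets that it provides is sparse and has $q$-probability at least $\frac12$. By Proposition 1(2), this union has a subset of $q$-probability exactly $\frac12$, which is again sparse. Thus $\mathscr A$ is Huffman-complete.

**Step 4: the greedy choices.** Suppose the candidates are $S_I$, with $I$ active. Following the interval tree for $k$ levels gives answers of entropy $kh(a)+o(1)$, by (3).

Consider a first question that does not split $S_I$ into its two children in that tree. If the question is sparse, its relative probability in $S_I$ is at most $b$, because $S_I$ is a union of cells. If it is a set $S_J$ that separates some candidates, it lies in a grandchild of $S_I$. Its relative probability is then at most $(1-a)^2+o(1)<0.4<b$.

In both cases, $k$ questions starting with this one give entropy at most $h(b)+k-1$. By (2), this is below $kh(a)$ by a fixed amount. So, for large $m$, $k$-step GBSC follows the interval tree at every active interval.

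**Step 5: the cost.** The expected length is at least $\sum_{I\text{ active}}p(S_I)=(1+o(1))\sum_{I\text{ active}}|I|$. The chain rule for entropy gives
$$h(a)\sum_{I\text{ active}}|I|=\sum_{I\text{ terminal}}|I|\log\frac1{|I|}\ge(1-m^{-1/2})\,m(H-2\varepsilon),$$
where we have discarded the terminal interval containing 0. The second inequality in (2) completes the proof. ∎

## 5 Bounding the Loss of GBSC

### 5.1 Motivation

The redundancy of a decision tree is $\sum_Sp(S)(1-h(\alpha_S))$, where $S$ ranges over internal nodes and $\alpha_S$ is the relative probability of one child (see [10]). This suggests bounding the balance of each split separately, as in [3, 5]. The next example shows the limit of that approach.

**Example 2 (Thirds).** On $3\cdot2^j$ equally likely symbols, allow all sets of size at most $2^j$. The best first question has probability $\frac13$.

This decision set is Huffman-complete. For a dyadic $q$, either the $2^j$ largest values are all at least $2^{-j-1}$, or the remaining $2^{j+1}$ values are all at most $2^{-j-2}$. Either way the largest values sum to at least $\frac12$, and Proposition 1 applies.

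An estimate based on the worst single split therefore cannot give a factor below $1/h(\frac13)=1.088\ldots$ We use a potential function to show that such poor splits cannot persist.

### 5.2 Definition

The potential comes from the usual Lagrangian relaxation of Kraft's inequality. For $t,w>0$ and nonempty $S\subseteq\mathcal X$, define
$$\gamma(t)=\min_{\ell\in\mathbb Z}(\ell+t2^{-\ell})-\log t,\qquad g_S(t)=\sum_{x\in S}\frac{p(x)}{p(S)}\,\gamma\!\left(\frac t{p(x)}\right),$$
$$\Psi_S(w)=\max_{t>0}\big\{w(\log t+g_S(t))-t\big\}.$$
We have $\gamma(2t)=\gamma(t)$, and $\gamma(t)=t-\log t$ on $[1,2]$. So $\gamma$ and $g_S$ take values in $[0,1]$. As functions of $\log t$, they have period 1 and are $\frac12$-Lipschitz.

**Definition 6.** The *potential* of $S$ is the function
$$\Phi_S(w)=\tfrac12\Psi_S(w)-\tfrac14\Psi_S(\tfrac43w)+\tfrac56\,w\log w .$$

**Proposition 5.** The function $\Psi_S$ is convex, and:

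1. $\Psi_S(2w)=2\Psi_S(w)+2w$ and $\Phi_S(2w)=2\Phi_S(w)+2w$;
2. $|\Phi_S(w)-w\log w|\le w$;
3. $|\Phi_S(w)-\Phi_{S'}(w)|\le w\,\|g_S-g_{S'}\|_\infty$.

*Proof.* $\Psi_S$ is a maximum of affine functions. Substituting $2t$ for $t$ gives the first identity in (1), and the second follows from it. Next, $\max_t(w\log t-t)=w\log w-(0.913\ldots)w$, so $|\Psi_S(w)-w\log w|\le w$. This gives (2), because $\frac12+\frac13(1+\log\frac43)<1$. Finally, $|\Psi_S(w)-\Psi_{S'}(w)|\le w\|g_S-g_{S'}\|_\infty$, which gives (3). ∎

For a node $S$, write $w=p(S)$ and $\mu=\max_{x\in S}p(x)$. Using right derivatives, define a measure on $(0,\infty)$ by
$$\nu((s,t])=\Psi_S'(wt)-\Psi_S'(ws).$$
Since $\Psi_S'(2y)=\Psi_S'(y)+1$, this measure is invariant under doubling and gives mass 1 to $(\frac23,\frac43]$. Let $T$ have distribution $\nu$ restricted to that interval, and put
$$U=|T-1|\in[0,\tfrac13].$$
For $0\le\rho<\lambda$, integration by parts gives
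$$\frac{\Psi_S(w(\lambda+\rho))+\Psi_S(w(\lambda-\rho))}2-\Psi_S(w\lambda)=\frac w2\int(\rho-|t-\lambda|)_+\,d\nu(t).\tag{4}$$

### 5.3 Analysis

**Theorem 3.** There is an absolute constant $C$ such that, for every distribution $p$ and every Huffman-complete decision set,
$$L_g\le1.03\,H(p)+C.$$

Together with Corollary 2, this answers the question of the introduction.

**Corollary 3.** Let $R$ be the limit, as $H_0\to\infty$, of the supremum of $L_g/H(p)$ over all Huffman-complete decision sets and all $p$ with $H(p)\ge H_0$. Then
$$1.021<\frac1{h(\log\frac43)}\le R\le1.03 .$$

The proof of Theorem 3 uses three propositions. In each, the decision set is Huffman-complete and the nodes are internal nodes of the GBSC tree.

**Proposition 6.** Each child of $S$ has probability at least
$$\tfrac34\Psi_S(\tfrac43w)-\Psi_S(w)-\mu=\frac{1-\mathbb EU}2\,w-\mu .$$

*Proof.* For the equality, take $\lambda=1$ and $\rho=\frac13$ in (4), and substitute $\Psi_S(\frac23w)=\frac12\Psi_S(\frac43w)-\frac23w$.

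For the bound, put $K=-\sum_{x\in S}p(x)\log p(x)$ and consider the concave function
$$D(t)=\sum_{x\in S}\min_{\ell\in\mathbb Z}\big(p(x)\ell+t2^{-\ell}\big)=K+w(\log t+g_S(t)).$$
Let $t_0$ maximize $D(t)-t$. At $t_0$, each $x$ has either one minimizing length or two consecutive ones. In the latter case, passing from the longer to the shorter raises the Kraft sum by $p(x)/t_0$.

The one-sided derivatives at $t_0$ show that the longer choices have Kraft sum at most 1, and the shorter choices have Kraft sum at least 1. Switching one symbol at a time, we find minimizing lengths $\ell(x)$ whose Kraft sum $\kappa$ lies in $[1-\mu/t_0,1]$. They satisfy
$$\sum_{x\in S}p(x)\ell(x)=D(t_0)-t_0\kappa\le K+\Psi_S(w)+\mu .$$

Take $\ell'$ and $A$ from Proposition 2. Adding 1 to $\ell'$ on $S\cap A$ gives integer lengths with Kraft sum $\frac34$. By the definition of $D$, for every $t$,
$$D(t)-\tfrac34t\le\sum_{x\in S}p(x)\ell'(x)+p(S\cap A)\le K+\Psi_S(w)+\mu+p(S\cap A).$$
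The maximum of the left side is $K+\frac34\Psi_S(\frac43w)$. This proves the bound for $S\cap A$, and the same argument proves it for $S\setminus A$. The question chosen by GBSC is at least as balanced as $A$. ∎

Fix $\eta=1/20000$. Call an internal node *diffuse* if $\mu\le\eta w$. At such a node, an unbalanced split forces $\mathbb EU$ to be large. The next proposition turns this into a bound on the potential.

**Proposition 7.** If $S$ is diffuse and its children have probabilities $w_0,w_1$, then
$$w+\Phi_S(w_0)+\Phi_S(w_1)-\Phi_S(w)\le(0.0286+4\eta)\,w .$$

*Proof.* Write the two probabilities as $w(1\pm d)/2$, with $d\ge0$. By Proposition 5(1), the left side equals $J(d)$, where
$$J(y)=\frac{\Phi_S(w(1+y))+\Phi_S(w(1-y))}2-\Phi_S(w).$$
Proposition 6 gives $d\le\mathbb EU+2\eta<\frac12$.

For $0\le y\le\frac12$ we have $(1+y)/(1-y)<4$. Over a factor of 4, the derivatives of $\Psi_S$ and of $w\log w$ increase by 2. So $J$ is Lipschitz on $[0,\frac12]$, with constant at most $(\frac12+\frac13+\frac56)w<2w$. With $z=\min(d,\mathbb EU)$ we get $J(d)\le J(z)+4\eta w$. It remains to prove $J(z)\le0.0286w$, given $z\le\mathbb EU\le\frac13$.

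By (4), with $r$ as in (1),
$$\frac{J(z)}w=\frac14\,\mathbb E(z-U)_+-\frac18\int\Big(\frac{4z}3-\Big|t-\frac43\Big|\Big)_+d\nu(t)+\frac56\,r(z).$$
We bound the integral from below by restricting it to $(1,2]$. There $\nu$ is the distribution of the variable equal to $T$ when $T>1$ and to $2T$ otherwise. The distance of this variable from $\frac43$ is $\frac13-U$ or $2(\frac13-U)$, respectively. The integral is therefore at least $2\,\mathbb E(U-u_0)_+$, where $u_0=(1-2z)/3$.

Also, (1) shows that $\frac56r(z)\le\frac{15}2r(\frac13)z^2\le0.613z^2$. Hence
$$\frac{J(z)}w\le\frac14\,\mathbb EF(U)+0.613z^2,\qquad F(u)=(z-u)_+-(u-u_0)_+ .$$
If a nonincreasing affine function lies above $F$ on $[0,\frac13]$, then its value at $z$ bounds $\mathbb EF(U)$, because $\mathbb EU\ge z$. We choose such a function in two cases.

**Case 1: $0\le z\le\frac15$.** Here $z\le u_0$, and $F(u)\le z(1-u/u_0)$. This follows from convexity on $[0,u_0]$ and from $z/u_0\le1$ beyond $u_0$. Thus $J(z)/w\le G_1(z)$, where
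$$G_1(z)=0.613z^2+\frac{z(1-5z)}{4(1-2z)},\qquad G_1''(z)=1.226-\frac3{2(1-2z)^3}<0 .$$
We have $G_1(0.16)<0.0275$ and $0<G_1'(0.16)<0.011$. The tangent at $0.16$ gives $G_1<0.028$ throughout this case.

**Case 2: $\frac15\le z\le\frac13$.** Here $u_0\le z$. Take the line through $(u_0,F(u_0))$ and $(\frac13,F(\frac13))$. Its slope is $-1-(z-u_0)/(\frac13-u_0)\le-1$. It lies above $F$ on $[u_0,\frac13]$, where $F$ is convex, and on $[0,u_0]$, where $F$ has slope $-1$. Its value at $z$ is
$$-\frac{(z-u_0)^2}{\frac13-u_0}=-\frac{(5z-1)^2}{6z}.$$
Thus $J(z)/w\le G_2(z)$, where
$$G_2(z)=0.613z^2-\frac{(5z-1)^2}{24z},\qquad G_2''(z)=1.226-\frac1{12z^3}<0 .$$
We have $G_2(0.235)<0.02843$ and $0<G_2'(0.235)<0.001$. The tangent at $0.235$ gives $G_2<0.0286$ throughout this case. ∎

**Proposition 8.** The probabilities of the internal nodes that are not diffuse sum to at most $W=\eta^{-1}(1+\log_{6/5}\eta^{-1})$.

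*Proof.* Let $x^*$ be a most likely symbol of an internal node $S$. Apply Proposition 2 with $\ell(x^*)=1$ and all other lengths large. It gives a question that separates $x^*$ from the rest of $S$.

If $\mu>w/2$, this is the unique most balanced partition. One child is then a leaf, and the other has probability below $w/2$. If $\mu\le w/2$, this question and Proposition 6 show that each child has probability at least $\max(\mu,w/3-\mu)\ge w/6$. In both cases an internal child has probability at most $\frac56w$.

Charge each nondiffuse node to its $x^*$. Such a node has probability in $[p(x^*),p(x^*)/\eta)$ and lies on the path to $x^*$. So a symbol $x$ receives at most $1+\log_{6/5}\eta^{-1}$ charges, each at most $p(x)/\eta$. Sum over $x$. ∎

*Proof of Theorem 3.* For an internal node $S$ with children $S_0,S_1$ of probabilities $w_0,w_1$, put
$$\delta_S=w+\Phi_{S_0}(w_0)+\Phi_{S_1}(w_1)-\Phi_S(w).$$
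The probabilities of the internal nodes sum to $L_g$, and the potentials telescope. Proposition 5(2) gives
$$\sum_S\delta_S=L_g+\sum_x\Phi_{\{x\}}(p(x))-\Phi_{\mathcal X}(1)\ge L_g-H(p)-2.\tag{5}$$
It also gives $\delta_S\le3w$ at every node. At a diffuse node, Propositions 7 and 5(3) give
$$\delta_S\le(0.0286+4\eta)w+\sum_{i=0,1}w_i\|g_{S_i}-g_S\|_\infty.\tag{6}$$

For fixed $t$, the value $g_S(t)$ is the weighted mean of $g_{S_0}(t)$ and $g_{S_1}(t)$. The variances therefore telescope as well:
$$\sum_S\sum_iw_i\big(g_{S_i}(t)-g_S(t)\big)^2=\sum_xp(x)\,g_{\{x\}}(t)^2-g_{\mathcal X}(t)^2\le1 .$$
Let $t_j=2^{j\eta}$ for $1\le j\le1/\eta$. Periodicity, the Lipschitz bound and the inequality $|y|\le\eta+y^2/\eta$ imply
$$\|g_{S_i}-g_S\|_\infty\le2\eta+\frac1\eta\sum_j\big(g_{S_i}(t_j)-g_S(t_j)\big)^2 .$$
Hence the last term of (6), summed over all nodes, is at most $2\eta L_g+\eta^{-2}$.

Combining this with (5), (6) and Proposition 8, we obtain
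$$L_g-H(p)-2\le(0.0286+6\eta)L_g+\eta^{-2}+3W .$$
The coefficient of $L_g$ on the right is $0.0289$, and $1/(1-0.0289)<1.03$. ∎

## 6 Future Work

Several questions remain open.

- We have not determined $R$. Is it equal to $1/h(\log\frac43)=1.0213\ldots$?
- Our proof gives a very large constant $C$, so Theorem 3 is an asymptotic statement. What is the worst loss at moderate entropy?
- The decision sets in Theorem 2 are built for the given source and block length. Which Huffman-complete sets give GBSC bounded redundancy for all distributions?
- With $k$-step lookahead, the worst relative loss is at least of order $1/k$. Is there a matching upper bound?

## 7 Conclusion

We studied GBSC on decision sets that attain the Huffman optimum for every distribution. An optimal strategy loses nothing to such a constraint, but the greedy strategy can lose a fixed fraction of the entropy. As the entropy grows, the worst fraction lies between $2.1\%$ and $3\%$.

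For a memoryless source, GBSC attains the entropy rate on all such decision sets exactly when the ratios of the letter probabilities are powers of two. For any distribution, rounding the probabilities down to powers of two before running GBSC recovers the Shannon code lengths on every Huffman-complete set.
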